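# A SHORT PROOF OF THE REGRET UPPER BOUND FOR CONVEX BANDITS WITH BLOCKING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit stochastic bandit convex optimization in which each action blocks its $\varepsilon$-neighborhood for $p-1$ rounds. Under an inball condition, the main theorem of Li et al. (2026) bounds the regret against the best feasible cycle by $\widetilde O(\sqrt{pT}\,[1+(L\varepsilon\sqrt{pT})^{d/(d+2)}])$. We give a short proof with the same hypotheses, the same dependence on $T,p,L,\varepsilon$, and a prefactor polynomial in $d$. Our policy divides time into blocks of $p$ rounds and keeps at most one observation per block. One elementary geometric lemma localizes the benchmark, connects any two cycles, and allows an ordinary convex-bandit algorithm to run unmodified. The rest is a doubling argument with one tuning parameter.

## 1 INTRODUCTION

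Stochastic bandit convex optimization (BCO) concerns a learner that repeatedly evaluates an unknown convex loss through noise and pays for every point it evaluates. Li et al. (2026) added a *blocking constraint*, under which any $p$ consecutive actions must be pairwise at least $\varepsilon$ apart. The learner then competes with the best cycle of $p$ separated points. Their main result, Theorem 3.3, is a regret upper bound for every period $p$. Their policy finds a low-loss *anchor* and then searches for a good cycle near it.

Much of their proof controls the cost of changing cycles. In the anchor phase, they reopen the analysis of Agarwal et al. (2013) to show that its query changes only polylogarithmically often (their Lemma F.1). In the refinement phase, they keep transfers local by a matching argument (Lemmas 3.2 and G.2). They also combine two confidence indices and treat rarely and frequently sampled cells separately (Lemmas G.3 and G.4). A case analysis then absorbs the extra terms (Lemma G.5 and the final proof).

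We keep the two phases and remove these steps using two observations. First, after any history, any point $q$ can be made available by playing $p-1$ points within $4p\varepsilon$ of $q$. Changing the query therefore obeys the same cost bound as repeating it, and there is no need to count changes. Second, the target rate is attainable with one observation per $p$ rounds. Each refinement batch can thus measure a single point, the least-known point of an optimistic cycle. Every estimate is then an average of a predetermined number of independent samples, and the cost of a transfer is dominated by the statistical charge for its own batch.

The only bandit result we import is the usual $\widetilde O(\mathrm{poly}(d)\sqrt n)$ guarantee for BCO *without* blocking. We do not revisit the lower bound, the period-two refinement, or the diameter-based variant in Li et al. (2026).

**Related work.** Blocking bandits with finitely many arms were introduced by Basu et al. (2019). To our knowledge, Li et al. (2026) give the only earlier proof of the theorem considered here. We take from them the two-phase design, localization by sliding points toward the anchor, the volume argument for buffer actions, and cellwise lower confidence bounds. Their period-two algorithm also uses fresh runs of doubling length. For unblocked BCO, Agarwal et al. (2013) established the $\sqrt n$ rate with polynomial dimension dependence. We quote the version of Fokkema et al. (2024), which requires only a bounded convex loss.

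The statistical devices in our refinement phase are standard. Uniform discretization is used by Kleinberg (2004), and geometrically growing batches appear in UCB2 (Auer et al., 2002). Charging a combinatorial action to its component with the smallest counter is familiar from Gai et al. (2012) and Chen et al. (2013). Kim et al. (2025) study semi-bandits with rare updates, including a scheme with one representative action per base arm. Rege et al. (2026) optimize cellwise indices over separated configurations in a multi-agent model. Our contribution is the blockwise organization that makes such elementary devices sufficient for the full theorem.

## 2 PRELIMINARIES

The action set $\mathcal X\subset\mathbb R^d$ is compact and convex, and the loss $f:\mathcal X\to[0,1]$ is convex and $L$-Lipschitz in the Euclidean norm, with minimum $f^\star$. Playing $x_t$ reveals $Y_t=f(x_t)+\eta_t$. The $\eta_t$ are i.i.d. and centered, with $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The learner knows $\mathcal X$, $L$, $\sigma$, the horizon $T$, the radius $\varepsilon$, and the period $p\ge2$. Throughout, we impose the inball condition of Li et al.:

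$$\overline B(c,r_0)\subseteq\mathcal X,\qquad 0<\varepsilon\le\frac{r_0}{2(2p)^{1/d}}.\tag{1}$$

A point *avoids* a set $S$ if it is at distance at least $\varepsilon$ from every point of $S$. A sequence is *admissible* if each action avoids the preceding $p-1$ actions, or all preceding actions when there are fewer. A *packing* is a tuple $P=(u_1,\dots,u_p)$ with pairwise distances at least $\varepsilon$. Writing $\mathcal P(K)$ for the packings in $K\subseteq\mathcal X$, define

$$F_f(P):=\frac1p\sum_{j=1}^p f(u_j),\qquad v_\varepsilon(K):=\inf_{P\in\mathcal P(K)}F_f(P),\qquad R_T^\varepsilon:=\mathbb E\sum_{t=1}^Tf(x_t)-Tv_\varepsilon(\mathcal X).$$

Set $R:=4p\varepsilon$ and $K_z:=\mathcal X\cap\overline B(z,R)$. Every feasibility argument below rests on the next lemma.

**Lemma 2.1** (Free points). *Let $z\in\mathcal X$, and let $S$ be a set of fewer than $2p$ points. Some point of $\mathcal X$ avoids $S$. Moreover, if $x\in\mathcal X$ avoids $S$, then so does some point of $[z,x]\cap K_z$.*

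Applying the second assertion to each point of a packing recovers the localization inequality of Li et al., with twice their radius.

**Proposition 2.2** (Localization). *For every $z\in\mathcal X$, the set $K_z$ contains a packing, and*

$$v_\varepsilon(K_z)\le v_\varepsilon(\mathcal X)+f(z)-f^\star.\tag{2}$$

Both statements are proved in Appendix A. We also use the following published result.

**Theorem 2.3** (Unblocked BCO; Fokkema et al., 2024, Theorem 2). *Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $g:\mathcal X\to[0,1]$ be an unknown convex function. Suppose that, given the past and the current query, the observation noise $\xi$ has mean zero and $\mathbb E e^{\xi^2}\le2$. For each horizon $n$ and failure level $\delta$, there is an algorithm whose queries satisfy, with probability at least $1-\delta$,*

$$\sum_{s=1}^n\big(g(q_s)-\inf g\big)\le d^2\sqrt n\,\operatorname{polylog}(n,d,1/\delta).$$

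To apply it, divide our observations by $1+2\sigma$. The noise condition then holds: averaging the sub-Gaussian inequality over $\lambda=\sqrt2Z/(1+2\sigma)$, with $Z$ an independent standard Gaussian, gives $\mathbb E e^{\eta_t^2/(1+2\sigma)^2}\le\mathbb E e^{Z^2/4}=\sqrt2$. Take $\delta\le1/T$ inverse polynomial in $dT$. For every $1\le n\le T$, we obtain an algorithm $\mathrm{BCO}(n)$ with

$$\mathbb E\sum_{s=1}^n\big(f(q_s)-f^\star\big)\le A\sqrt n,\qquad A=(1+\sigma)\,d^2\operatorname{polylog}(dT).\tag{3}$$

We use no other property of this algorithm.

## 3 GENERAL PERIOD: THE UPPER BOUND

Split the horizon into $N:=\lfloor T/p\rfloor$ *blocks* of $p$ rounds and a remainder of fewer than $p$ rounds. We first describe the blocks available to the learner, and then assemble them into a policy.

### 3.1 Query blocks and transfer blocks

Fix an admissible history, a center $z\in\mathcal X$, and a set $U$ of at most $p$ points. The set $U$ and the last $p-1$ actions together contain fewer than $2p$ points. By Lemma 2.1, there is an admissible next action in $K_z$ that avoids $U$. Call it a *buffer*. Since this step can be repeated, both of the following blocks are available after every admissible history.

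- A **query block for $q\in\mathcal X$** consists of $p-1$ buffers in $K_q$ that avoid $\{q\}$, followed by $q$. Its average loss is at most $f(q)+\min\{1,LR\}$.
- A **transfer block for a packing $P$** consists of $p$ buffers that avoid the points of $P$.

A **cycle** of $P$ is a block that plays its points in order. Any number of cycles may follow a transfer block for $P$, because the $p-1$ predecessors of each action are then buffers from that block or other points of $P$.

### 3.2 Learning from one observation per block

A single parameter $h\in(0,1]$ sets both the fraction of time spent on the anchor and the relative size of the cells:

$$\gamma:=\max\{1,LR\sqrt N\},\qquad h:=\gamma^{-2/(d+2)},\qquad n:=\lceil hN\rceil\le N.\tag{4}$$

**Anchor phase.** Run $\mathrm{BCO}(n)$, answering each query $q_s$ with the last observation of a query block for $q_s$. The routine faces an ordinary unblocked problem, so (3) applies. For the anchor $z:=n^{-1}\sum_sq_s$, convexity and (2) give

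$$\mathbb E\,v_\varepsilon(K_z)-v_\varepsilon(\mathcal X)\le\mathbb E f(z)-f^\star\le A/\sqrt n.\tag{5}$$

**Local refinement.** Partition $K_z$ into $M\le h^{-d}$ cells $C_1,\dots,C_M$ of diameter at most $6Rh$ (Appendix A). On each cell, $f$ varies by at most $\omega:=6LRh$. Define

$$b:=1+4\sigma\sqrt{\log(2T^2)},\qquad w(m):=2\omega+\frac b{\sqrt m}.$$

Cell $i$ stores a lower estimate $\ell_i$ and a batch length $m_i$, and its confidence interval is $[\ell_i,\ell_i+w(m_i)]$. Let $\underline F(P)$ be the average, over the $p$ points of $P$, of the lower estimates of their cells. As in Li et al., an oracle minimizes $\underline F$ over $\mathcal P(K_z)$, and we make no claim about its running time. Additive accuracy $T^{-1/2}$ suffices.

---

**Algorithm 1** Blockwise anchor-and-refine

1. Run $\mathrm{BCO}(n)$ through $n$ query blocks, and let $z$ be the mean of its queries.
2. Partition $K_z$. Set $\ell_i\leftarrow0$ and $m_i\leftarrow1$ for every cell.
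3. Repeat the following *batch*, stopping as soon as $N$ blocks have been played in total.
   - Choose $P\in\mathcal P(K_z)$ minimizing $\underline F$ to within $T^{-1/2}$.
   - Among the points of $P$, choose a point $u$ whose cell $C_i$ has the smallest $m_i$. *Assign* the batch to cell $i$, and put $m:=m_i$.
   - Play a transfer block for $P$, then $m$ cycles of $P$. Let $\bar Y$ be the mean of these $m$ observations at $u$.
   - Set $\ell_i\leftarrow\bar Y-w(2m)/2$ and $m_i\leftarrow2m$.
4. Fill the last $T-pN$ rounds with buffers.

---

The policy is admissible by Section 3.1. Define the *excess* of a refinement block as its average loss minus $v_\varepsilon(K_z)$.

**Lemma 3.1** (Refinement cost). *Conditionally on the anchor phase, the expected total excess of the refinement blocks is at most $2\omega N+10b\sqrt{MN}$.*

**Combined regret bound.** In units of blocks, the anchor error costs at most $A\sqrt{N/h}$. The anchor buffers and the discretization each cost $O(LRhN+1)$, and estimation costs $O(b\sqrt{Nh^{-d}})$. The choice (4) balances these terms and yields Theorem 3.3 of Li et al.

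**Theorem 3.2** (General-period upper bound). *Assume (1). For every $T\ge p$, Algorithm 1 is admissible and satisfies*

$$R_T^\varepsilon\le\min\left\{T,\ 4(A+25b)\sqrt{pT}\left[1+\big(L\varepsilon\sqrt{pT}\big)^{\frac d{d+2}}\right]\right\},\tag{6}$$

*where $A+25b\le(1+\sigma)\,d^2\operatorname{polylog}(dT)$.*

Appendix B proves the lemma and the theorem.

**Remark 3.3.** Every proof of this theorem must cite or reprove an unblocked BCO bound. Indeed, $v_\varepsilon(\mathcal X)\le f^\star+LR$, so taking $p=2$ and $\varepsilon$ sufficiently small in (6) gives regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ against $f^\star$. The earlier proof needs such a bound together with a limit on query changes. Ours needs only (3).

## A PROOFS OF THE GEOMETRIC STATEMENTS

*Proof of Lemma 2.1.* By (1), $|S|\varepsilon^d<r_0^d$. The open $\varepsilon$-balls around $S$ therefore have too little volume to cover the inball, which proves the first assertion.

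For the second, if $x\in K_z$, take $x$ itself. Otherwise $[z,x]\cap K_z$ is a segment of length $4p\varepsilon$. Each point of $S$ excludes an interval of length at most $2\varepsilon$, and fewer than $2p$ such intervals cannot cover the segment. □

*Proof of Proposition 2.2.* Applying the first assertion of Lemma 2.1 $p$ times shows that $\mathcal X$ contains a packing. Take any packing and process its points in turn. The current point $x$ avoids the other $p-1$ current points, so the lemma lets us replace it by a point $y=\lambda z+(1-\lambda)x\in K_z$, with $\lambda\in[0,1]$, that also avoids them. By convexity,

$$f(y)-f(x)\le\lambda\big(f(z)-f(x)\big)\le f(z)-f^\star.$$

After $p$ replacements the packing lies in $K_z$, and its average loss has increased by at most $f(z)-f^\star$. Taking the infimum over initial packings proves (2). □

**Construction of the cells.** Put $\rho:=3Rh$. Take a maximal subset of $K_z$ that contains $z$ and has pairwise distances greater than $\rho$, and let $M$ be its size. If $\rho\ge R$, then $M=1\le h^{-d}$. Otherwise the balls of radius $\rho/2$ around its points are disjoint and lie in $\overline B(z,3R/2)$, so $M\le(3R/\rho)^d=h^{-d}$. Assign each point of $K_z$ to its nearest selected point, breaking ties by index. By maximality, each resulting cell has diameter at most $2\rho=6Rh$.

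## B PROOF OF THE GENERAL-PERIOD UPPER BOUND

*Proof of Lemma 3.1.* Given the history at the start of a batch, the point $u$, the length $m$, and the sampling times are fixed. The sub-Gaussian tail bound shows that, with conditional probability at least $1-T^{-2}$, the batch either is cut off by the horizon or satisfies

$$|\bar Y-f(u)|\le\sigma\sqrt{\frac{2\log(2T^2)}m}\le\frac b{2\sqrt{2m}}.\tag{7}$$

There are at most $T$ batches, so (7) holds for all completed batches except with probability at most $1/T$. The exceptional event contributes at most $N/T\le1$ to the expected excess. From now on, work outside it.

At the start of every batch,

$$\ell_i\le f(x)\le\ell_i+w(m_i)\qquad\text{for all }i\text{ and }x\in C_i.\tag{8}$$

This holds initially because $0\le f\le1\le w(1)$. Each update preserves it, because (7) gives $|\bar Y-f(x)|\le\omega+b/(2\sqrt{2m})=w(2m)/2$ throughout the updated cell.

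Consider a batch with packing $P$ and length $m$. Every cell $C_j$ met by $P$ has $m_j\ge m$, and $w$ is decreasing. The two sides of (8) and the choice of $P$ give

$$F_f(P)\le\underline F(P)+w(m)\le v_\varepsilon(K_z)+T^{-1/2}+2\omega+\frac b{\sqrt m}.$$

The batch contains at most $m$ cycles, and its transfer block has excess at most $1\le b\sqrt m$. The total excess is therefore at most

$$(2\omega+T^{-1/2})N+2b\sum_{\text{batches}}\sqrt m.\tag{9}$$

Let $N_i$ count the blocks actually played in batches assigned to cell $i$. If $N_i>0$, these batches have lengths $1,2,\dots,2^k$ for some $k\ge0$. All but possibly the last are complete, and the last includes at least its transfer block. Hence $N_i\ge(2^k-1)+1=2^k$, and

$$\sum_{j=0}^k2^{j/2}\le4\cdot2^{k/2}\le4\sqrt{N_i}.$$

Since $\sum_iN_i\le N$, Cauchy–Schwarz bounds the sum in (9) by $4\sqrt{MN}$. Including the exceptional event, the expected excess is at most

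$$2\omega N+\sqrt N+8b\sqrt{MN}+1\le2\omega N+10b\sqrt{MN}.\qquad\square$$

*Proof of Theorem 3.2.* Admissibility was shown in Section 3.1, and $R_T^\varepsilon\le T$ because $0\le f\le1$. Combining $v_\varepsilon(\mathcal X)\ge f^\star$, the query-block bound, (3), (5), and Lemma 3.1 gives

$$\frac{R_T^\varepsilon}p\le\underbrace{A\sqrt n+n\min\{1,LR\}}_{\text{anchor}}+\underbrace{(N-n)\frac A{\sqrt n}}_{\text{localization}}+\underbrace{12LRhN+10b\sqrt{Nh^{-d}}}_{\text{refinement}}+\underbrace{1}_{\text{remainder}}.$$

The two terms containing $A$ add up to $AN/\sqrt n$. Put $G:=\sqrt{Nh^{-d}}=\sqrt N\,\gamma^{d/(d+2)}\ge1$. From (4),

$$\frac N{\sqrt n}\le\sqrt{\frac Nh}\le G,\qquad LRhN\le\gamma h\sqrt N=G,\qquad n\min\{1,LR\}\le LRhN+1\le2G.$$

Thus $R_T^\varepsilon\le(A+10b+15)\,pG\le(A+25b)\,pG$. Finally, $p\sqrt N\le\sqrt{pT}$ and $R=4p\varepsilon$ imply

$$pG\le\sqrt{pT}\,\max\big\{1,4L\varepsilon\sqrt{pT}\big\}^{\frac d{d+2}}\le4\sqrt{pT}\left[1+\big(L\varepsilon\sqrt{pT}\big)^{\frac d{d+2}}\right].$$

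This proves (6). □
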